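# Universal Approximation with Certified Convolutional and Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader, Mirman and Vechev showed that every continuous function is approximated by a ReLU network on which interval analysis is almost exact. Their network is built for one input dimension and shares no weights. Convolutional and graph networks use the same weights at all positions and for inputs of all sizes. We determine when the theorem holds for such networks: on a class of connected graphs of bounded degree, it holds *if and only if* the class is hyperfinite. In particular, it holds for convolutional networks on images, with a number of parameters independent of the resolution. On every non-hyperfinite class there is a robust classifier that no network of any size can certifiably approximate, even with multi-neuron or sum-of-squares relaxations of fixed level. For interval analysis, we also give an exact formula for the best achievable error of every bounded function on every such class of graphs, hyperfinite or not. Finally, plain message passing fails already on one graph with five vertices, at every depth and width, although it is classically universal there.

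## 1 Introduction

A verifier certifies a neural network by bounding its outputs on a region of inputs. The cheapest common verifier is interval analysis, which also underlies certified training (Mirman et al., 2018; Gowal et al., 2018). Certified networks are much less accurate than ordinary ones, which led Baader et al. (2020) to ask whether there is a fundamental limit. They showed that expressivity imposes none, as long as the network may be large and its weights are unconstrained.

On images, sequences and graphs, the weights are usually constrained. One local computation is applied at every position, and the results are averaged and passed to a classifier. A single network then serves inputs of all sizes. The construction of Baader et al. puts a grid on the whole input space, so it does not apply. Their question thus remains for these architectures: *can everything that a weight-sharing network computes also be certified by one?*

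We show that the answer depends only on the geometry of the domain. A class $\mathcal G$ of graphs is *hyperfinite* if for every $\eta>0$ there is a $K$ such that each $G=(V,E)$ in $\mathcal G$ falls into components of at most $K$ vertices after deleting at most $\eta|V|$ edges. A *network* applies a shared ReLU network to the neighborhood of each vertex, averages, and applies another ReLU network. A function is *approximable* if networks approximate it uniformly on $\mathcal G$. Section 3 gives the details.

**Theorem 1.1 (Certified Approximation with Shared Weights).** Let $\mathcal G$ be a class of connected graphs of bounded degree. For a function $f$ and a box $B$ of inputs, write $l=\min f(B)$ and $u=\max f(B)$. The following are equivalent.

1. $\mathcal G$ is hyperfinite.
2. For every approximable $f$, with any number of input channels, and every $\delta>0$, there is a network $n$ whose interval analysis satisfies
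$$[l+\delta,u-\delta]\subseteq n^\sharp(B)\subseteq[l-\delta,u+\delta]\tag{1}$$
for all boxes $B$ on all graphs in $\mathcal G$.
3. For every such $f$ and $\delta$, there are a network $n$ and a level $t$ whose sum-of-squares relaxation satisfies $n^{(t)}(B)\subseteq[l-\delta,u+\delta]$ for all these boxes.

If $\mathcal G$ is not hyperfinite, there is a one-round message passing network $f$ with values in $[0,1]$ for which statements 2 and 3 fail for every $\delta<1/2$.

The constant network $1/2$ achieves $\delta=1/2$, so the failure is as large as possible. The relaxations in statement 3 are at least as precise as the usual linear and multi-neuron relaxations.

**What the theorem means in practice.** Paths, grids and planar graphs of bounded degree are hyperfinite (Lipton and Tarjan, 1980). On grids, our networks are ordinary convolutional networks with global average pooling (Appendix A.6). So each such network can be replaced by another one for which interval analysis matches a complete verifier up to $\delta$, at all resolutions at once. The number of parameters does not depend on the number of pixels. In the construction of Baader et al. it is exponential in that number.

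Expanders are not hyperfinite, and neither is the class of all connected graphs of degree at most three. On such classes, for each receptive field and each level of relaxation, we find two examples that a fixed network classifies robustly and that no network with that receptive field certifies together (Theorem 4.9). More width or a better optimizer cannot help.

**The exact limit of interval analysis.** Let $\operatorname{err}(f)$ be the infimum of the $\delta$ for which some network satisfies (1). Two disjoint boxes may *overlap locally*, in the sense that their neighborhoods can be matched so that almost all matched pairs almost intersect. Let $\operatorname{gap}(f)$ be the largest distance between the ranges of $f$ on two such boxes (Definition 4.1). Local overlap is the only obstruction.

**Theorem 1.2 (Optimal Certification Error).** For every class of connected graphs of bounded degree and every bounded $f$,
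$$\operatorname{err}(f)=\tfrac12\operatorname{gap}(f).$$
The same formula holds for message passing networks, with overlap defined by an interval version of the Weisfeiler–Leman test.

**Classical universality does not imply certified universality.** The networks in Theorem 1.1 see whole neighborhoods. Plain message passing only sums over neighbors, and it meets a limit even on a single graph.

Consider the pentagon $\mathbb Z_5$. Two rounds of message passing determine its vertex features up to rotation and reflection. By the Stone–Weierstrass theorem, message passing networks therefore approximate every invariant continuous function on it.

**Theorem 1.3 (The Pentagon).** On the pentagon there are an input $I$, a box $B$ and a one-round message passing network $f$ with $f(I)=0$ and $\min f(B)=1$. The triangle relaxation of $f$ proves this minimum. Yet every message passing network $n$, of any depth and width, has $n(I)\in n^\sharp(B)$. Hence none satisfies (1) with $\delta<1/2$.

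*Proof.* Use five channels, so that inputs are matrices $(x_{v,j})$ with $v,j\in\mathbb Z_5$. Let $I$ be the identity matrix. Let $B$ consist of the matrices with entries in $[0,1]$ and $x_{v,2v}=0$ for all $v$.

Say that $j$ *fits* $v$ if $s=j-2v\ne0$. In that case row $j$ of $I$ lies in row $v$ of $B$. If $s=\pm2$, then $j+1$ fits $v+1$ and $j-1$ fits $v-1$. If $s=\pm1$, then $j-1$ fits $v+1$ and $j+1$ fits $v-1$. So the neighbors of a fitting pair can always be matched into fitting pairs. By induction over the layers, whenever $j$ fits $v$, each neuron at $j$ takes a value on $I$ that lies in its interval at $v$ on $B$. The bijection $j=2v+1$ consists of fitting pairs, so this containment survives pooling. Thus $n(I)\in n^\sharp(B)$.

Now let
$$f(x)=\frac15\sum_v\Big(\Big|1-\sum_jx_{v,j}\Big|+\sum_j\big|x_{v-1,j}+x_{v+1,j}-x_{v,j-1}-x_{v,j+1}\big|\Big).$$
Then $f(I)=0$ and $f(0)=1$. Put $T_s=\sum_vx_{v,2v+s}$, $S=\sum_sT_s$ and $E_s=T_{s+2}+T_{s-2}-T_{s+1}-T_{s-1}$. The triangle inequality gives $5f\ge 5-S+\sum_s|E_s|$. Expanding shows $E_1+E_{-1}-E_2-E_{-2}=S-5T_0$. On $B$ we have $T_0=0$, so $f\ge1$.

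Finally, $f$ is a nonnegative combination of ReLUs of affine functions. The triangle relaxation bounds each ReLU from below exactly, so it finds the minimum. ∎

**Scope.** The positive results establish existence. Their networks are very large, and we give no training method. The negative results use constructed classifiers and do not apply to complete verifiers. Throughout, degrees are bounded, pooling is by averaging, and only vertex features are perturbed.

## 2 Related work

Wang et al. (2022) extended the theorem of Baader et al. (2020) to other activations and showed that constructing the network is computationally hard. Mirman et al. (2021) proved limits for exact interval analysis and for one hidden layer. Baader et al. (2024) and Mao et al. (2024) studied the expressivity of single-neuron and multi-neuron relaxations (see Salman et al., 2019; Singh et al., 2019). These works concern unconstrained networks of fixed input dimension, where approximate certification is always possible. Verifiers for graph networks go back to Zügner and Günnemann (2019). We know of no earlier characterization of what weight-sharing networks can certify.

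**Approximation with shared weights.** The classical expressivity of message passing is described by the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). Keriven and Peyré (2019) and Azizian and Lelarge (2021) derive universality from the separation of points, and Yao et al. (2026) treat inputs of unbounded size. Theorem 1.3 shows that separating points is not enough for certification. Theorem 1.2 supplies the condition that replaces it.

**Hyperfiniteness and lower bounds.** Cutting a graph into small pieces is a classical way to approximate optimization problems (Lipton and Tarjan, 1980). The term hyperfinite for graph classes is due to Elek (2007). Hassidim et al. (2009) compute such partitions locally, and our Lemma 4.4 is a version of their result. The closest analogues of our positive direction are the testability theorem of Newman and Sohler (2013) and the Sherali–Adams approximation schemes of Romero et al. (2023). Neither produces a network whose own interval analysis gives the bound.

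Our negative direction uses linear systems that look solvable locally, as do Bogdanov et al. (2002) and Atserias and Dawar (2019). Lemma 4.7 is the construction of Grigoriev (2001) and Schoenebeck (2008), written in the calibrated form of Barak et al. (2016). Those lower bounds may choose their graphs, whereas we must work inside an arbitrary non-hyperfinite class. The idea that expansion permits a locally surjective map into a larger alphabet comes from the theory of non-amenable groups (Ornstein and Weiss, 1987; Bartholdi, 2019). The function in Theorem 1.3 is modeled on the fractional automorphisms of Tinhofer (1986).

## 3 Background

**Graphs and views.** All graphs are finite and connected, with degrees at most $D\ge2$. Ordered pairs of adjacent vertices may carry labels from a fixed finite set, such as the directions in a grid. Isomorphisms preserve labels. An input on $G=(V,E)$ is a map $x\colon V\to[0,1]^m$. A box is a product of closed intervals in $[0,1]^{V\times m}$. Distances between inputs use the $\ell_\infty$ norm, and the distance between two boxes is that of their closest points.

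Let $N_r(v)$ be the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$. It has at most $\Delta_r=(D+1)^r$ vertices. There are finitely many isomorphism *types* $\tau$ of such rooted graphs, and we fix a representative of each. A *chart* at $v$ is a rooted isomorphism $\iota\colon\tau\to N_r(v)$. To draw a *random view* of $x$, choose $v$ uniformly, choose a chart at $v$ uniformly, and return $(\tau,x\circ\iota)$. A random view $(\tau,B\circ\iota)$ of a box is defined in the same way.

**Networks.** A *network of radius $r$* consists of a feed-forward ReLU network $\phi_\tau\colon\mathbb R^{\tau\times m}\to\mathbb R^p$ for each type, and a feed-forward ReLU network $\rho\colon\mathbb R^p\to\mathbb R$, the *head*. It computes
$$n(x)=\rho(\Phi(x)),\qquad \Phi(x)=\mathbb E\,\phi_\tau(x\circ\iota).$$
It can be regarded as a network of any larger radius, by averaging over the smaller charts at the root. This preserves its interval analysis and all bounds on the values and Lipschitz constants of the $\phi_\tau$. By classical universal approximation, any function of this form with continuous $\rho$ and $\phi_\tau$ is approximable.

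A *message passing network* with $r$ rounds computes
$$h_v^0=U_0(x_v),\qquad h_v^{j+1}=U_{j+1}\Big(h_v^j,\sum_{w\sim v}h_w^j\Big),\qquad n(x)=\rho\Big(\frac1{|V|}\sum_vh_v^r\Big),$$
where the $U_j$ are feed-forward ReLU networks. Unrolling shows that it is a network of radius $r$. Convolutional networks with global average pooling are networks in the same way.

**Interval analysis.** Interval analysis applies sums, averages, positive scalings and the ReLU $R$ to both endpoints of an interval. Negation also swaps the endpoints. The result $n^\sharp(B)$ contains $n(B)$ and is exact when $B$ is a point. The network $\operatorname{clip}(z)=1-R(1-R(z))$ is analyzed exactly on all intervals.

The right inclusion in (1), for all boxes, implies the left one. Indeed, on points it gives $|n-f|\le\delta$, and $n^\sharp(B)$ is a closed interval containing $n(B)$. For general bounded $f$, we read $l(B)$ and $u(B)$ as the infimum and supremum.

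We use two known results.

**Theorem 3.1 (Baader et al., 2020).** For every continuous $g\colon[0,1]^k\to\mathbb R$ and $\delta>0$, there is a feed-forward ReLU network $\psi$ with $\psi^\sharp(C)\subseteq[\min g(C)-\delta,\max g(C)+\delta]$ for all boxes $C\subseteq[0,1]^k$.

**Theorem 3.2 (Strassen, 1965; finite case).** Let $\pi,\pi'$ be finitely supported probability distributions and let $\sim$ be a relation between their supports. The largest probability of $\sim$ under a coupling is $1-\max_A(\pi(A)-\pi'(A^\sim))$. Here $A^\sim$ is the set of elements related to some element of $A$.

**Stronger relaxations.** A *pseudo-distribution of level $t$* on $B$ is a finitely supported signed measure $\mu$ on $B$ with two properties. It has total mass one, and $\mu(g^2)\ge0$ whenever $g$ is a sum of functions that each depend on at most $t$ vertices. Define
$$n^{(t)}(B)=\{\rho(\mu(\Phi)):\mu\text{ is a pseudo-distribution of level }t\text{ on }B\}.$$
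This is a sum-of-squares relaxation of the layers before pooling, followed by an exact analysis of the head. It contains $n(B)$ and shrinks as $t$ grows. Taking $g$ to be an indicator shows that the marginal of $\mu$ on any $t$ vertices is a probability distribution. Hence
$$n^{(t)}(B)\subseteq n^\sharp(B)\qquad\text{if $n$ has radius $r$ and }t\ge\Delta_r.\tag{2}$$

Similarly, for $t\ge k\Delta_r$, the set $n^{(t)}(B)$ lies within the bounds of any linear relaxation that proceeds layer by layer and relaxes groups of at most $k$ ReLUs. To see this, give each neuron before pooling its $\mu$-mean, and evaluate the head exactly at $\mu(\Phi)$. All affine equations hold. A constraint on a group before pooling is valid on $B$ and involves at most $t$ vertices, so it holds too. A group in the head is relaxed over a region derived from earlier constraints. By induction our values lie in that region, and exact values satisfy any relaxation over it.

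## 4 Proving the Characterization of Certified Approximation

The proof has three steps. We first prove Theorem 1.2, which turns the question about networks into one about boxes. We then show that on hyperfinite classes, locally overlapping boxes contain inputs with almost the same output. On all other classes, we construct two boxes that overlap locally but have opposite outputs. Proofs of the auxiliary lemmas are in Appendix A.

### Local overlap is the only obstruction

**Definition 4.1 (overlap).** Let $r\ge2$. Two boxes $B,B'$, possibly on different graphs of $\mathcal G$, *$r$-overlap* if their random views of radius $r$ can be coupled so that, with probability at least $1-1/r$, they have the same type and distance at most $1/r$. Put
$$\operatorname{gap}(f)=\inf_r\ \sup\{\,l(B)-u(B'):B\text{ and }B'\ r\text{-overlap}\,\}.$$

A point overlaps itself, so $\operatorname{gap}(f)\ge0$.

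Call a neuron a *test* if its interval always lies in $[0,1]$. A test *separates* a family $P$ of boxes from a family $Q$ if its interval is $[1,1]$ on $P$ and $[0,0]$ on $Q$.

**Lemma 4.2 (combining tests).** Suppose that each pair in $P\times Q$ is separated by one of the tests $g_1,\dots,g_M$. Then $P$ is separated from $Q$ by one of the finitely many tests
$$g_{\mathcal J}=\operatorname{clip}\Big(\sum_{J\in\mathcal J}R\Big(1-\sum_{i\in J}(1-g_i)\Big)\Big),$$
where $\mathcal J$ is a family of subsets of $\{1,\dots,M\}$.

*Proof.* Let $\mathcal J$ consist of the sets $J(B)=\{i:g_i^\sharp(B)=[1,1]\}$ with $B\in P$. On $B\in P$, the term $J(B)$ has interval $[1,1]$ and the other terms are nonnegative. On $B'\in Q$, each $J\in\mathcal J$ contains an $i$ with $g_i^\sharp(B')=[0,0]$, so every term has interval $[0,0]$. ∎

**Lemma 4.3 (separation).** If no box of $P$ $r$-overlaps a box of $Q$, then a network of radius $r$ separates $P$ from $Q$.

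*Proof.* Divide each cube $[0,1]^{\tau\times m}$ into closed cells of side $1/(2r)$. A *region* $U$ specifies a union of cells $U_\tau$ for each type. There are finitely many regions.

Apply Theorem 3.1 with $\delta=1/3$ to $\max(0,1-2r\operatorname{dist}(\cdot,U_\tau))$, which is zero if $U_\tau$ is empty. Compose the result with $z\mapsto\operatorname{clip}(3z-1)$. This gives a test with interval $[1,1]$ on boxes inside $U_\tau$, and $[0,0]$ on boxes at distance at least $1/(2r)$ from $U_\tau$. Let $h_U$ be its average over a random view.

Take $B\in P$ and $B'\in Q$, with view distributions $\pi$ and $\pi'$. Relate two views if they have the same type and distance at most $1/r$. By Theorem 3.2, there is a set $A$ of views of $B$ with $\pi(A)>\pi'(A^\sim)+1/r$.

Let $U$ consist of the cells that meet a view in $A$ of their type. Views in $A$ lie inside $U$. Views of $B'$ outside $A^\sim$ are farther than $1/(2r)$ from $U$. So the lower bound of $h_U$ on $B$ is at least $\pi(A)$, and its upper bound on $B'$ is at most $\pi'(A^\sim)$. With $j=\lceil2r\pi'(A^\sim)\rceil$, the test $\operatorname{clip}(2rh_U-j)$ separates $B$ from $B'$.

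There are finitely many pairs $(U,j)$, so Lemma 4.2 applies. ∎

*Proof of Theorem 1.2.* Suppose that $n$ satisfies (1). Let $B,B'$ $r$-overlap, with $r$ at least the radius of $n$. From the coupled views choose points $z,z'$, within distance $1/r$ whenever possible. The vectors $\mathbb E\phi_\tau(z)$ and $\mathbb E\phi_{\tau'}(z')$ differ by $O(1/r)$, with a constant depending only on $n$. Their images under $\rho$ lie in $n^\sharp(B)$ and $n^\sharp(B')$. Hence $l(B)-\delta\le u(B')+\delta+O(1/r)$, and $\operatorname{gap}(f)\le2\delta$.

For the converse we use the slicing idea of Baader et al. Let $\gamma>\operatorname{gap}(f)$ and $\theta>0$. Choose $r$ such that $l(B)-u(B')<\gamma$ for all $r$-overlapping pairs. Put $\xi_k=\inf f+k\theta$, and choose $M$ with $\xi_M\ge\sup f$. By Lemma 4.3, there are networks $n_k$ separating
$$\{B:l(B)\ge\xi_k+\gamma/2\}\quad\text{from}\quad\{B:u(B)\le\xi_k-\gamma/2\}.$$
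Let $n=\xi_0+\theta\sum_{k=1}^Mn_k$. On any box, the lower bound of $n$ is at least
$$\xi_0+\theta\,\#\{1\le k\le M:\xi_k\le l-\gamma/2\}\ \ge\ l-\gamma/2-\theta.$$
Its upper bound is at most
$$\xi_0+\theta\,\#\{1\le k\le M:\xi_k<u+\gamma/2\}\ \le\ u+\gamma/2.$$
So $\operatorname{err}(f)\le\gamma/2+\theta$, which proves the formula. Appendix A.5 treats message passing. ∎

### Hyperfinite classes

The points chosen in different views need not agree with each other. We assemble them into one input by cutting the graph into small parts and using one view per part. The two graphs must be cut by the same local rule.

**Lemma 4.4 (local partitions).** Let $\mathcal G$ be hyperfinite and $\eta>0$. There are $r_0\ge K\ge1$ and, for each $G\in\mathcal G$, a random partition $\Pi$ of $V$ into connected parts of size at most $K$, such that:

- the expected number of edges between parts is at most $\eta|V|$;
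- the part $\Pi(v)$ containing $v$ is determined by independent fair bits attached to subsets of $N_{r_0}(v)$, through a rule that is the same for all $G$ and commutes with isomorphisms of this ball.

**Proposition 4.5.** If $\mathcal G$ is hyperfinite, then $\operatorname{gap}(f)=0$ for every approximable $f$.

*Proof.* Changing $f$ uniformly by $\delta$ changes its gap by at most $2\delta$. So assume that $f=\rho\circ\Phi$ is a network of radius $s$. Write $\Phi=|V|^{-1}\sum_w\phi_w$, where $\phi_w$ is the average over the charts at $w$. Constants in $O(\cdot)$ depend only on $f$ and $D$.

Fix $\eta$, apply Lemma 4.4, and let $r\ge r_0+s+1$. Let $B$ on $G$ and $B'$ on $G'$ $r$-overlap. Choose points $z,z'$ in the coupled views as in the preceding proof.

Suppose first that one of the graphs has at most $r$ vertices. Then its views have no vertex at distance $r$ from the root. Since both graphs are connected, two views of equal type cover both graphs entirely. So the graphs are isomorphic and $l(B)-u(B')\le O(1/r)$.

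Now assume that both graphs have more than $r$ vertices. Extend the coupling to include the roots and charts of the views. Conditioned on the root being $v$, the point $z$ defines a random assignment to $N_r(v)$ that respects $B$. Draw such an assignment $z_v$ for each $v$. Draw $\Pi$. For each connected set $S$ of size at most $K$, draw a uniform leader $v(S)\in S$. Make all these choices independently. On each part $S$ of $\Pi$, let $x$ agree with $z_{v(S)}$. Because $B$ is a product, $x\in B$.

Define
$$\Psi(S,x)=\frac1{|S|}\sum_{w:\,N_s(w)\subseteq S}\phi_w(x),\qquad Y=\frac1{|V|}\sum_v\Psi(\Pi(v),x).$$
The vector $Y$ is $\Phi(x)$ without the terms whose ball contains a cut edge. Thus $\mathbb E\|\Phi(x)-Y\|=O(\eta)$. The summands of $Y$ at vertices more than $2r_0$ apart are independent. Bounding the variance gives $\mathbb E\|Y-\mathbb EY\|=O(\sqrt{\Delta_{2r_0}/r})$.

Averaging over the leaders, we obtain
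$$\mathbb EY=\frac1{|V|}\sum_S\Pr[S\in\Pi]\sum_{v\in S}\mathbb E\,\Psi(S,z_v)=\frac1{|V|}\sum_v\mathbb E\,\Psi(\Pi(v),z_v)=\mathbb E\,F_\tau(z).$$
Here $F_\tau(z)$ is the mean of $\Psi(\Pi(\text{root}),z)$ over the partition. By Lemma 4.4 and the choice of $r$, this function depends only on the type $\tau$. Its values and Lipschitz constant are $O(1)$.

Construct $x'\in B'$ and $Y'$ in the same way. The coupling gives $\|\mathbb EY-\mathbb EY'\|=O(1/r)$. Therefore
$$l(B)-u(B')\le\mathbb E[f(x)-f(x')]\le O\Big(\eta+\frac1r+\sqrt{\Delta_{2r_0}/r}\Big).$$
Let $r\to\infty$ and then $\eta\to0$. ∎

### All other classes

Every non-hyperfinite class carries local linear systems with many more equations than unknowns, in which all small sets of equations are independent. Below, $|c|$ is the number of vertices at which a vector $c$ is nonzero.

**Lemma 4.6 (linear systems).** Suppose that $\mathcal G$ is not hyperfinite. There are $d\ge1$, $\zeta>0$ and a finite field $\mathbb F$ of characteristic two with the following property. For every $K$, there are a graph $G\in\mathcal G$ with $N>K$ vertices, sets $W'\subseteq W\subseteq V$, and a linear map
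$$L\colon(\mathbb F^d)^W\to(\mathbb F^{d+1})^{W'},\qquad(L\sigma)_v=\sum_{w\in W\cap N_1(v)}L_{vw}\sigma_w,$$
such that:

(a) if $|c|\le K$, then $L^\top c$ has at least $|c|$ nonzero entries;

(b) for at least half of all $y$, every $\sigma$ has $(L\sigma)_v\ne y_v$ at $3\zeta N$ or more vertices.

Such a system looks solvable to relaxations of fixed level. Let $\chi\colon\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Expectations over $\sigma$ and $y$ are uniform.

**Lemma 4.7 (pseudo-solutions).** Let $k=2dt$ and $K\ge2k$. Define signed measures
$$\mu_y(g)=\mathbb E_\sigma\Big[g(\sigma)\sum_{|c|\le k}\chi\big(c\cdot(L\sigma+y)\big)\Big].$$

(a) We have $\mu_y(1)=1$, and $\mu_y(g^2)\ge0$ if $g$ is a sum of functions that each depend on at most $t$ vertices.

(b) Suppose that $g(\sigma,y)$ depends only on a set $T$ of at most $t$ vertices. Then $\mathbb E_y\,\mu_y(g(\cdot,y))=\mathbb E_\sigma\,g(\sigma,L\sigma)$. Moreover, $\mu_y(g(\cdot,y))$ depends only on the entries of $y$ within distance $2k$ of $T$.

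Next we store the system in the input, so that one network can check it on every graph. Fix a set of colors whose size is a power of two larger than $D^2$. A *letter* consists of a color, a flag, one $(d+1)\times d$ matrix per color, and vectors $\sigma_v\in\mathbb F^d$ and $y_v\in\mathbb F^{d+1}$. We identify letters with strings in $\{0,1\}^m$, where $m$ does not depend on $K$. In a labeling of the vertices by letters, $v$ is *violated* if its flag is set and
$$\sum_{w\in N_1(v)}(\text{the matrix stored at $v$ for the color of $w$})\,\sigma_w\ne y_v.$$

Given the system of Lemma 4.6, color $G$ so that vertices within distance two get different colors. Flag $W'$, store the matrices $L_{vw}$, and set all unused entries to zero. Each pair $(\sigma,y)$ then gives a labeling whose violated vertices are exactly those with $(L\sigma)_v\ne y_v$.

A real input defines a labeling by rounding each coordinate to a nearest bit.

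**Lemma 4.8 (the classifier).** There is a one-round message passing network $f$ with values in $[0,1]$ such that, on every graph:

- $f(x)=0$ if the rounding of $x$ violates at least $2\zeta|V|$ vertices;
- $f(x)=1$ if it violates at most $\zeta|V|$ vertices and no coordinate of $x$ lies in $(1/3,2/3)$.

**Theorem 4.9 (Two Uncertifiable Examples).** Suppose that $\mathcal G$ is not hyperfinite, and let $f$ be as above. For all $r$ and $t$, there are a graph $G\in\mathcal G$, two $\ell_\infty$ balls $B_0,B_1$ of radius $1/6$ on $G$, and a point $z\in B_1$ such that $f=0$ on $B_0$, $f=1$ on $B_1$, and
$$n(z)\in n^{(t)}(B_0)\qquad\text{for every network $n$ of radius $r$.}$$

*Proof.* We may assume $t\ge\Delta_r$. Apply Lemma 4.6 with $K$ large. Constants in $O(\cdot)$ may depend on $r$ and $t$, but not on $K$ or $G$.

For a labeling $\lambda$, let $H(\lambda)$ be $N$ times the distribution of its random view of radius $r$. This *histogram* has $O(1)$ coordinates. It is a sum of $N$ vectors with entries in $[0,1]$, each depending on one ball of radius $r$. We will make a pseudo-distribution reproduce the histogram of an almost satisfied labeling. The match must be exact, since the weights of $n$ are unrestricted.

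*Step 1: reserve space for corrections.* A *move* $j$ is a type of radius $2r$ together with two labelings of it that differ only at the root. Passing from the first labeling to the second, anywhere in any graph, changes $H$ by a vector $b_j$ that depends only on the move. There are $O(1)$ moves.

Call a type of radius $2r$ *common* if at least $N^{3/4}$ vertices of $G$ have it. Let $M=\lceil N^{2/3}\rceil$. For each move of common type, choose $2M$ vertices of that type, called *centers*, so that all chosen balls of radius $2r$ are disjoint. Greedy selection works for large $N$. Let $Z$ consist of these balls and all vertices whose type is not common. Then $|Z|=O(N^{3/4})$.

We overwrite the labeling of $(\sigma,y)$ on $Z$. Each chosen ball receives the first or second labeling of its move, according to a bit $\omega_v$ at its center. The rest of $Z$ receives a fixed letter. Call the result $\lambda(\sigma,y,\omega)$. Let $k_j(\omega)$ count the centers of move $j$ that use the second labeling, and fix $\omega^*$ with all $k_j(\omega^*)=M$. Then
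$$H(\lambda(\sigma,y,\omega))=H(\lambda(\sigma,y,\omega^*))+\sum_j(k_j(\omega)-M)\,b_j.\tag{3}$$

*Step 2: match the histograms approximately.* For uniform $\sigma$ and $y$, consider the random vectors
$$H(\lambda(\sigma,L\sigma,\omega^*))\qquad\text{and}\qquad\mu_y\big(H(\lambda(\cdot,y,\omega^*))\big).$$
By Lemma 4.7(b) they have the same mean. By both parts of that lemma, each is a sum of $N$ terms with entries in $[0,1]$, and each term is independent of all but $O(1)$ of the others. So their coordinates have variance $O(N)$.

By Chebyshev's inequality, there are $\sigma^*$ and $y^*$, with $y^*$ as in Lemma 4.6(b), for which the difference
$$e=H(\lambda^*)-\mu_{y^*}\big(H(\lambda(\cdot,y^*,\omega^*))\big),\qquad\lambda^*=\lambda(\sigma^*,L\sigma^*,\omega^*),$$
has norm $O(\sqrt N)$.

*Step 3: match them exactly.* For every $\sigma$, the labelings $\lambda^*$ and $\lambda(\sigma,y^*,\omega^*)$ differ only at vertices of common type. Changing these vertices one at a time writes the difference of their histograms as a sum of vectors $b_j$ of common type. Since $\mu_{y^*}$ has mass one, $e$ lies in the span of these vectors.

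There are only $O(1)$ possible sets of moves, so we can write $e=\sum_ja_jb_j$ with $|a_j|=O(\sqrt N)$. For large $N$ we have $|a_j|\le M$. Let each center of move $j$ independently use the second labeling with probability $\frac12+\frac{a_j}{2M}$. Let $\mu$ be the product of $\mu_{y^*}$ with this distribution of $\omega$. By (3),
$$\mu\big(H(\lambda(\cdot,y^*,\cdot))\big)=H(\lambda^*).\tag{4}$$

*Step 4: define the balls.* Obtain $B_1$ from $\lambda^*$ by replacing bit $0$ with $[0,1/3]$ and bit $1$ with $[2/3,1]$. Obtain $B_0$ from $\lambda(\cdot,y^*,\cdot)$ in the same way, but use $[1/3,2/3]$ for the bits that depend on $\sigma$ or $\omega$.

Overwriting $Z$ changes whether a vertex is violated for at most $(D+1)|Z|\le\zeta N$ vertices. So points of $B_1$ round to labelings with at most $\zeta N$ violations, and points of $B_0$ round to labelings with at least $2\zeta N$. Lemma 4.8 gives the claimed values of $f$.

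Finally, turn labelings into inputs by $0\mapsto1/3$ and $1\mapsto2/3$. Then $\lambda^*$ becomes a point $z\in B_1$, and $\mu$ becomes a signed measure on $B_0$. Applying Lemma 4.7(a) for each fixed $\omega$ shows that it is a pseudo-distribution of level $t$. On these inputs, the pooled vector $\Phi$ of any network of radius $r$ is a linear function of $H$. So (4) gives $\mu(\Phi)=\Phi(z)$, and hence $n(z)\in n^{(t)}(B_0)$. ∎

*Proof of Theorem 1.1.* Statement 1 implies statement 2 by Proposition 4.5 and Theorem 1.2. Statement 2 implies statement 3 by (2). Suppose that $\mathcal G$ is not hyperfinite and that $n,t,\delta$ satisfy statement 3 for the network $f$ of Lemma 4.8. Theorem 4.9 gives a point with $n(z)\in n^{(t)}(B_0)\cap n^{(t)}(B_1)$. Then $1-\delta\le n(z)\le\delta$, so $\delta\ge1/2$. By (2), the same bound applies to statement 2. ∎

## 5 Conclusion

For networks with shared weights on graphs of bounded degree, certified universal approximation is equivalent to hyperfiniteness of the domain. Where it holds, interval analysis suffices. Where it fails, no relaxation of fixed level restores it. For interval analysis, the optimal error is exactly half the gap between locally overlapping boxes.

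So convolutional networks on images face no limit to certification that survives unlimited capacity, while graph networks do. The pentagon also shows that such a limit can be specific to interval analysis.

## A Proofs for the Characterization of Certified Approximation

### A.1 Proof of Lemma 4.4

Put $\beta=\eta/2$ and $\gamma=\eta/(2D)$. Choose $K$ so that each $G\in\mathcal G$ has a reference partition into sets of size at most $K$, with at most $\beta\gamma|V|/2$ edges between them. A *candidate* is a connected set of at most $K$ vertices. Each candidate meets at most $M=M(D,K)$ others.

We run $T$ rounds. In each round, let $W$ be the set of unassigned vertices, and mark every candidate independently with probability $1/2$. A candidate $S\subseteq W$ is *good* if at most $\beta|S|$ edges join it to $W\setminus S$. Every good marked candidate that meets no other marked candidate becomes a part. After the last round, the remaining vertices become singletons. The decision at a vertex in one round depends only on marks and assignments within distance $2K$. So the locality claim holds with $r_0=2KT$.

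To bound the number of remaining vertices, intersect the reference partition with $W$ and split the resulting sets into connected pieces. The boundaries of these pieces inside $W$ have total size at most $\beta\gamma|V|$. So the pieces that are not good cover at most $\gamma|V|$ vertices. Each good piece becomes a part with probability at least $p=2^{-M-1}$. Hence
$$\mathbb E|W_{i+1}|-\gamma|V|\le(1-p)\big(\mathbb E|W_i|-\gamma|V|\big).$$
For a suitable $T$ independent of $G$, this gives $\mathbb E|W_T|\le2\gamma|V|$.

Charge each cut edge that is not inside $W_T$ to the earlier of its two parts, breaking ties arbitrarily. These edges number at most $\beta|V|$. The expected number of edges inside $W_T$ is at most $D\gamma|V|$. The total is at most $\eta|V|$. ∎

### A.2 Proof of Lemma 4.6

There is an $\eta>0$ such that, for every $K$, some $G\in\mathcal G$ cannot be split into components of size at most $K$ by deleting at most $\eta N$ edges. Necessarily $N>K$. Set
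$$d=\lceil6D/\eta\rceil,\qquad\zeta=\frac{\eta}{12D(d+1)}.$$
Let $q=|\mathbb F|$ be a power of two with $q\ge256$ and $q\ge(2d+3)2^{d+3}D^4$.

*An expanding subgraph.* Start with $W=V$. As long as some nonempty $S\subseteq W$ with $|S|\le K$ has at most $\eta|S|/2$ edges to $W\setminus S$, remove $S$ from $W$. This cuts at most $\eta N/2$ edges in total. Also deleting the at most $D|W|/2$ edges inside the final $W$ would leave components of size at most $K$. Hence $|W|>\eta N/D$.

For $S\subseteq W$, let $S^+$ consist of $S$ and its neighbors in $W$. If $|S|\le K$, then $|S^+|\ge(1+\eta/(2D))|S|$, and so
$$d|S^+|\ge(d+3)|S|.$$

*Property (a).* Choose the matrices $L_{vw}$ independently and uniformly, at first for all $v\in W$. A *cluster* is a subset of $W$ that is connected when vertices within distance two in $G$ are joined. By traversing a spanning tree, we see that a given vertex lies in at most $D^{4s}$ clusters of size $s$.

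Call $c$ *bad* if its support is a cluster $S$ of some size $1\le s\le K$ and $L^\top c$ has fewer than $s$ nonzero entries. For a fixed $c$ with support $S$, the entries of $L^\top c$ on $S^+$ are independent and uniform. Fix $(d+3)s$ of them. If $c$ is bad, at least $(d+2)s$ of these vanish. This has probability at most $2^{(d+3)s}q^{-(d+2)s}$.

There are at most $q^{(d+1)s}$ vectors with support $S$. So a given vertex lies in the support of a bad vector with probability at most
$$\sum_{s\ge1}\Big(\frac{2^{d+3}D^4}{q}\Big)^s\le\frac1{2(d+1)}.$$
Fix matrices for which at most this fraction of $W$ is affected. Let $W'$ be the set of unaffected vertices, and keep only their equations.

Now let $c$ be supported in $W'$ with $|c|\le K$. Split its support into maximal clusters. The restrictions of $c$ to these clusters are not bad, and their images under $L^\top$ have disjoint supports. Adding up proves (a).

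*Property (b).* There are $q^{(d+1)|W'|}\ge q^{(d+1/2)|W|}$ vectors $y$. At most $q^{d|W|}2^{|W|}q^{|W|/4}$ of them differ from some $L\sigma$ at no more than $|W|/(4(d+1))$ vertices. This is a fraction at most $(2q^{-1/4})^{|W|}\le1/2$. Finally, $|W|/(4(d+1))\ge3\zeta N$. ∎

### A.3 Proof of Lemma 4.7

Write $\chi_\alpha(\sigma)=\chi(\alpha\cdot\sigma)$. By Lemma 4.6(a) and $K\ge2k$, each $\alpha$ has at most one representation $\alpha=L^\top c$ with $|c|\le k$. By orthogonality of characters, $\mu_y(\chi_\alpha)=\chi(c\cdot y)$ if there is one, and $\mu_y(\chi_\alpha)=0$ otherwise. In particular, $\mu_y(1)=1$.

(a) Write $g=\sum_\alpha\hat g(\alpha)\chi_\alpha$, where each $\alpha$ has at most $dt=k/2$ nonzero entries. Call two such vectors equivalent if their sum is $L^\top c$ for some $|c|\le k$.

This relation is transitive. Suppose that $\alpha+\alpha'=L^\top c$ and $\alpha'+\alpha''=L^\top c'$. Then $|c+c'|\le K$, and $L^\top(c+c')=\alpha+\alpha''$ has at most $k$ nonzero entries. Lemma 4.6(a) gives $|c+c'|\le k$.

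In each class $C$, fix $\alpha_0$ and write $\alpha=\alpha_0+L^\top c_\alpha$ with $|c_\alpha|\le k$. By the same argument, $c_\alpha+c_{\alpha'}$ is the representation of $\alpha+\alpha'$. Therefore
$$\mu_y(g^2)=\sum_C\Big(\sum_{\alpha\in C}\hat g(\alpha)\chi(c_\alpha\cdot y)\Big)^2\ge0.$$

(b) By linearity, take $g=\chi(\alpha\cdot\sigma+c'\cdot y)$ with $\alpha$ and $c'$ supported on $T$. Averaging over $y$ leaves only the term $c=c'$ in the definition of $\mu_y$. That term equals $\mathbb E_\sigma\,g(\sigma,L\sigma)$.

For locality, suppose that $\alpha=L^\top c$ with $|c|\le k$. The maximal clusters of the support of $c$ have nonzero images with disjoint supports. So each cluster comes within distance one of $T$. It has at most $k$ vertices, and hence lies within distance $2k$ of $T$. ∎

### A.4 Proof of Lemma 4.8

For a letter $s$, put
$$e_s(z)=R\Big(1-\sum_{i:s_i=0}R(6z_i-2)-\sum_{i:s_i=1}R(4-6z_i)\Big).$$
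This lies in $[0,1]$ and is positive only if $z$ rounds to $s$. It equals $1$ if $z$ rounds to $s$ and has no coordinate in $(1/3,2/3)$.

One round of message passing provides $\deg v$ and the sums $c_s=\sum_{w\sim v}e_s(x_w)$. Whether $v$ is violated depends only on its letter $s$ and the vector $\nu$ that counts the letters of its neighbors. Summing over the finitely many pairs $(s,\nu)$ that are not violated, define
$$o_v=\sum_{(s,\nu)}R\Big(e_s(x_v)-\sum_{s'}R(\nu_{s'}-c_{s'})-\Big|\deg v-\sum_{s'}\nu_{s'}\Big|\Big).$$
If a term is positive, then $x_v$ rounds to $s$, at least $\nu_{s'}$ neighbors round to each $s'$, and $\deg v=\sum_{s'}\nu_{s'}$. So $(s,\nu)$ describes the rounded labeling at $v$.

Thus $o_v$ is at most the indicator that $v$ is not violated. Equality holds if no coordinate of $x$ lies in $(1/3,2/3)$. The required network is
$$f(x)=\operatorname{clip}\Big(2-\frac1{\zeta|V|}\sum_v(1-o_v)\Big).\qquad∎$$

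### A.5 Theorem 1.2 for message passing

Fix $r\ge2$. For boxes with a chosen vertex, write $(B,v)\approx_0(B',v')$ if the feature boxes at $v$ and $v'$ have distance at most $1/r$. Write $\approx_{j+1}$ if $\approx_j$ holds and there is a bijection between the neighbors of $v$ and of $v'$ whose pairs all satisfy $\approx_j$. This is the interval Weisfeiler–Leman test.

Say that $B$ and $B'$ $r$-overlap if uniform vertices can be coupled so that $\approx_r$ holds with probability at least $1-1/r$. Define $\operatorname{gap}$ using this notion, and $\operatorname{err}$ using message passing networks.

*Lower bound.* Fix a network with at most $r$ rounds. By induction, $\approx_j$ implies that the two interval boxes of $h^j$ have distance $O(1/r)$. For a sum, use the bijection. For an update $U_j$, choose nearby points in its two input boxes and use soundness and the Lipschitz property. All intervals are bounded, so the pooled boxes, and then the output intervals, have distance $O(1/r)$. The constants depend only on the network and $D$. As before, $\operatorname{gap}(f)\le2\operatorname{err}(f)$.

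*Upper bound.* It suffices to prove Lemma 4.3 in this setting. We construct finite families $\mathcal F_j$ of tests, computed at each vertex in $j$ rounds, that separate all pairs violating $\approx_j$. Each family is closed under $g\mapsto1-g$. For $\mathcal F_0$, take the tests $\operatorname{clip}(2rx_{v,i}-a)$ for all channels $i$ and integers $0\le a<2r$, together with their complements.

Include $\mathcal F_j$ in $\mathcal F_{j+1}$. Suppose that a pair satisfies $\approx_j$ but not $\approx_{j+1}$. By closure under complements, assume $\deg v\ge\deg v'$. Hall's theorem gives a set $A$ of neighbors of $v$ that is related to fewer than $|A|$ neighbors of $v'$. Lemma 4.2 applies equally to boxes with a chosen vertex. It gives a test $g_{\mathcal J}$ built from $\mathcal F_j$ that separates $A$ from the unrelated neighbors of $v'$. Then
$$\operatorname{clip}\Big(\sum_{w\sim v}g_{\mathcal J}(w)-|A|+1\Big)$$
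separates the pair. Only finitely many such tests arise, and we add them and their complements to $\mathcal F_{j+1}$.

Finally, suppose that $B$ and $B'$ do not $r$-overlap. Theorem 3.2 gives $A\subseteq V$ with $|A|/|V|>|A^\sim|/|V'|+1/r$, where $\sim$ is $\approx_r$. A test $g_{\mathcal J}$ built from $\mathcal F_r$ separates $A$ from $V'\setminus A^\sim$. Its average over the vertices takes the place of $h_U$ in the proof of Lemma 4.3. The rest of that proof and the slicing are unchanged. ∎

### A.6 Networks on grids are convolutional

Consider rectangular grids whose edges are labeled by direction. Each vertex has exactly one chart. Its type is determined by which offsets within distance $r$ lie inside the image.

Apply a $(2r+1)\times(2r+1)$ convolution with zero padding to the input and to a constant channel. This copies each window, and a mask of its valid offsets, into the channels. Layers of $1\times1$ convolutions then compute every $\phi_\tau$ and the indicator $e_\tau\in\{0,1\}$ of each type. The indicators do not depend on the input, so their intervals are points.

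Let $C$ bound the absolute values of all endpoints of the $\phi_\tau^\sharp$ on the unit cube. Then
$$\sum_\tau R(\phi_\tau-C+2Ce_\tau)-C$$
has the same interval as the $\phi_\tau$ of the correct type. Global average pooling followed by $\rho$ gives a convolutional network with the same values and the same interval analysis as $n$. ∎
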